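# A Zero–One Law and the Optimal Learning Exponent under the Independent and Task-Identically Distributed Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Independent and Task-Identically Distributed (ITID) assumption of Zheng et al., all samples share the distribution of the task-correlated variables, while the other variables shift arbitrarily. The original generalization bounds vanish only if the model already ignores those other variables. We determine when learning is possible without knowing which variables they are. For binary labels there is a zero–one law: either no learner beats coin flipping at any sample size, or the minimax error decays polynomially. One parameter, the task dimension $d$, decides which case holds. The worst-case error at dimension $d$ is $n^{-\Theta(1/\log d)}$, so the sample complexity of error $\epsilon$ is $d^{\Theta(\log(1/\epsilon))}$. The upper bound extends to arbitrary label noise, and the lower bound holds for threshold functions. Weak learning therefore implies strong learning under ITID, at a cost that is necessarily quasi-polynomial. Ideal data augmentation removes this cost.

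## 1 Introduction

Classical generalization theories fall into two groups. (1) For Independent and Identically Distributed (IID) data, learnability is decided by the VC dimension [2]. (2) For arbitrary sequences, it is decided by the Littlestone dimension [3]. The first group allows no distribution shift. The second allows so much that even thresholds cannot be learned.

Zheng, Sang, Li, Yu and Xu [1] proposed an intermediate assumption. An input is produced from task-correlated variables $G_Y$, such as the shape of an animal, and task-uncorrelated variables $G_U$, such as the background. Samples are independent, and only the law of $G_Y$ and the label must stay fixed. They proved an $O(n^{-1/2})$ bound for hypothesis classes determined by $G_Y$. For other classes their bound contains a dependence term that does not decrease with $n$.

The generative variables are latent, however, and a learner is seldom told how to read $G_Y$ from an input. This leaves the main question open. *If the data are ITID with respect to an unknown representation, when can a learner generalize, and how fast?*

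We answer this question for arbitrary families of candidate representations and labeling rules on a countable input space. The contributions are:

- **Learnability.** With $K$ labels, the minimax error converges polynomially fast to one of $0,\frac12,\frac23,\dots,1-\frac1K$. The limit is $0$ exactly when the task dimension $d$ is finite.
- **Generalization bound.** Dimension $d$ gives excess error $O(\sqrt{\ln K}\,n^{-c/\ln(d+2)})$ for an absolute constant $c>0$, even with arbitrary labels.
- **Optimality.** The order $1/\ln d$ of the exponent cannot be improved, even for thresholds. We also show that no dimension with witnesses of bounded size is equivalent to $d$.
- **Data augmentation.** Ideal augmentation lowers the worst-case sample complexity from $d^{\Theta(\log(1/\epsilon))}$ to $\widetilde O(d/\epsilon)$.

Section 2 fixes notation and reviews related work. Section 3 states the results, Section 4 applies them to augmentation, and Section 5 concludes. The proofs are in the Appendix.

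## 2 Preliminary and Related Work

### 2.1 Notations

As in [1], the variables are discrete. The input space $\mathcal X$ is countable, and the label space $\mathcal Y$ has $K\ge2$ elements. We write $[k]=\{1,\dots,k\}$. We use Hoeffding's inequality, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and three standard facts.

**(F1) Minimax theorem [4].** Let $C\subset\mathbb R^{\mathbb N}$ be convex and compact in the product topology. Let $\mathcal F$ be a convex set of continuous affine functions on $C$. Then $\min_C\sup_{\mathcal F}=\sup_{\mathcal F}\min_C$ and $\max_C\inf_{\mathcal F}=\inf_{\mathcal F}\max_C$.

**(F2) Exponential weights [5, Theorem 2.2].** Given $M$ experts and $n$ rounds with losses in $[0,1]$, a randomized learner has expected total loss at most that of the best expert plus $\sqrt{(n/2)\ln M}$, on every sequence.

**(F3) Classical learners.** Suppose a member of a binary class $\mathcal H$ gives the labels. The one-inclusion learner errs on the $t$-th IID example with probability at most $\mathrm{VC}(\mathcal H)/t$ [6]. Littlestone's learner makes at most $\mathrm{Ldim}(\mathcal H)$ mistakes on any sequence [3].

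### 2.2 Weak and Strong Learnability

For IID data, a learner slightly better than chance can be boosted to error $\epsilon$ [7], [8]. The same holds for arbitrary sequences [9]. In both cases the sample size needed is nearly linear in $1/\epsilon$. With several labels, weak learning yields lists of candidate labels [10].

These reductions do not apply to ITID data. Boosting reweights the hard examples. The hard values of $G_Y$ change over time, so the reweighted data are no longer ITID, and the weak learner has no guarantee on them.

### 2.3 Learning with Invariances

Shao, Montasser and Blum [11] characterize learning from IID samples under a known transformation group. Montasser, Hanneke and Srebro [12] characterize robust learning under known perturbation sets. Montasser, Shao and Abbe [13] bound the risk over a collection of transformations of an IID source, using the VC dimension of the composed class. In our setting the training sample itself is not IID, and the invariance is an unknown part of the target.

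### 2.4 Non-IID Generalization Theories

The closest work concerns online learning against constrained adversaries [14]. Blanchard and Kpotufe [15], and Blanchard, Shetty and Rakhlin [16], give characterizations when each round's distribution lies in a prescribed class. Wu, Grama and Szpankowski [17], and Aberlé, Quinn and Saday [18], limit the number of distribution changes.

ITID data satisfy neither restriction. Any single distribution is admissible, and it may change in every round. The constraint ties the rounds to one another and depends on the unknown target. To our knowledge, neither the zero–one law nor the optimal exponent was previously known.

Our upper bound borrows three ideas:

1. Finding a time scale at which adjacent windows look alike, from selective prediction [19], [20].
2. Nisan's minimax proof of the hard-core lemma [21].
3. Experts that guess the labels of a few past examples [22].

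## 3 Task Dimension and Task-related Generalization Bound

This section defines the learning problem and its dimension. It then gives the generalization bound and shows that the bound is optimal.

### 3.1 Task Families and ITID Sources

**Definition 1 (Task and source).** A *task* is a pair $\tau=(\pi,h)$. Here $\pi$ is a map on $\mathcal X$, and $h:\mathcal X\to\mathcal Y$ is constant on each fiber of $\pi$. A *source* of length $n$ is a task together with distributions $P_1,\dots,P_n$ on $\mathcal X$ that all have the same image $\mu$ under $\pi$. It generates independent inputs $X_t\sim P_t$ with labels $Y_t=h(X_t)$.

If the generating function of [1] is one-to-one, then $\pi(x)$ is the value of $G_Y$ that produced $x$. The choice of a point within a fiber represents $G_U$. Its law may depend arbitrarily on the round and on $G_Y$.

The learner knows a nonempty *family* $\mathcal T$ of candidate tasks. It does not know $\pi$, $h$, $\mu$ or the $P_t$. We cannot ask it to generalize at one prescribed sample size, even when there are only two candidates.

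**Example 1.** On $\{\pm1\}^2$, let task $i\in\{1,2\}$ have $\pi(x)=h(x)=x_i$. Let $P_1,\dots,P_n$ be uniform on $\{x_1=x_2\}$, and let $P_{n+1}$ be uniform on $\{x_1\ne x_2\}$. This is a source for both tasks. They give identical training data and opposite test labels.

We therefore average over the sample size. In round $t$ the learner sees the first $t-1$ labeled examples and $X_t$, and makes a possibly random prediction $\hat Y_t$. Its *risk* is $\frac1n\sum_t\mathbb P(\hat Y_t\ne Y_t)$. This is the expected test error on the next distribution after a uniformly random amount of training. The minimax risk is

$$
\varepsilon_n(\mathcal T)=\inf_{\text{learners}}\ \sup_{\text{sources with }\tau\in\mathcal T}\ \frac1n\sum_{t=1}^n\mathbb P(\hat Y_t\neq Y_t).
$$

**Definition 2 (Task dimension).** A *table* of width $k$ is a task in $\mathcal T$ together with a finite nonempty array of inputs. The array has $k$ columns, and each row lies within one fiber of the task.

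Given a finite list of such tables, pick one uniformly. For each $t$ independently, draw a uniform entry $X_t$ from its column $t$, and set $Y_t=h(X_t)$. The list is *confusing* if

$$
\frac1k\sum_{t=1}^k\mathbb E\max_{y}\mathbb P(Y_t=y\mid X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t)<\frac35 .
$$

The *task dimension* $d(\mathcal T)$ is the supremum of the widths of confusing lists, or $0$ if there are none.

A row shows one value of $G_Y$ under $k$ settings of $G_U$. The definition is the finite dual form of the failure of weak learning.

**Lemma 1.** *A confusing list of width $k$ exists if and only if $\varepsilon_k(\mathcal T)>2/5$. For binary labels, the class $\mathcal H$ of labeling rules in $\mathcal T$ satisfies*

$$
\tfrac25\,\mathrm{VC}(\mathcal H)\le d(\mathcal T)\le\tfrac52\,\mathrm{Ldim}(\mathcal H).
$$

The proof is in Appendix A. So far, finite dimension only says that error $2/5$ is attainable. The next subsection shows that it forces the error to zero.

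### 3.2 Generalization Bound based on the Task Dimension

The following theorem boosts a learner that works at a single sample size. The case $q=1$ turns any error below $1/2$ into vanishing error.

**Theorem 1.** *Let $k\ge2$ and $q\ge1$ be integers, and let $\gamma>0$. Suppose some learner has risk at most $1-\frac1{q+1}-\gamma$ on all sources of length $k$. Then, for every $n$, some learner has risk at most*

$$
1-\frac1q+8\sqrt{\ln K}\;n^{-\gamma^2/(150\ln k)}
$$

*on all sources of length $n$. If the observed labels $Y_t$ are arbitrary, the same bound holds after adding $\frac1n\sum_t\mathbb P(Y_t\neq h(X_t))$.*

The proof is in Appendix B. It organizes time as a $k$-ary tree. Restricting to a fraction $\eta$ of the data creates at most $\ln(1/\eta)$ nats of information between time and $G_Y$. In a tree of depth proportional to $\ln(1/\eta)$, some level carries little of this information. At that level the reweighted data are nearly ITID again, and the weak learner applies.

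**Theorem 2.** *For every family $\mathcal T$ there are $q\in[K]$ and $c>0$ such that, for all $n$,*

$$
1-\frac1q\ \le\ \varepsilon_n(\mathcal T)\ \le\ 1-\frac1q+8\sqrt{\ln K}\;n^{-c}.
$$

*We have $q=1$ if and only if $d=d(\mathcal T)$ is finite. In that case one may take $c=1/(15000\ln(d+2))$. For binary labels, the following are therefore equivalent:*

1. *$d(\mathcal T)<\infty$.*
2. *$\varepsilon_n(\mathcal T)<1/2$ for some $n$.*
3. *$\varepsilon_n(\mathcal T)\to0$.*
4. *For some $c>0$, excess risk $O(n^{-c})$ relative to $h$ is attainable uniformly over all sources and arbitrary labels.*

The proof is in Appendix C. The bound has no residual dependence term, and it does not involve the number of configurations of $G_Y$.

### 3.3 Optimality of the Bound

In the two classical theories, the dimension affects the constant and leaves the exponent unchanged. Under ITID it must affect the exponent. A *threshold* is a function that equals $+1$ exactly when $\mathrm{pos}(x)\le\theta$, where $\mathrm{pos}$ is a fixed map from $\mathcal X$ into a linear order.

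**Theorem 3.** *There is an absolute constant $C$ with the following property. For every odd $b\ge3$, there is a binary family $\mathcal T_b$ whose labeling rules are thresholds and which satisfies*

$$
d(\mathcal T_b)\le Cb^3,\qquad\varepsilon_n(\mathcal T_b)\ge\tfrac18\,n^{-1/\log_2b}\quad\text{for all }n .
$$

The proof is in Appendix D. Each value of $G_Y$ can be disguised only at a Cantor-like set of times. At each scale, two values that share a disguise have just one branch of their Cantor sets in common. A learner can use this to beat chance quickly. Yet the adversary can make the game $b$ times longer while losing at most half of its error rate.

Each $\mathcal T_b$ is learnable at a polynomial rate, and the exponents tend to zero as $b$ grows. Hence there are infinitely many distinct learning exponents. No fixed power of $n$, such as $n^{-1/2}$, is valid for all learnable families.

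**Corollary 1.** *Let $n(d,\epsilon)$ be the least $n$ such that $\varepsilon_n(\mathcal T)\le\epsilon$ for every binary family of dimension at most $d$. For $d$ above an absolute constant and $\epsilon\le1/16$,*

$$
n(d,\epsilon)=d^{\Theta(\log(1/\epsilon))}.
$$

Indeed, Theorem 2 gives $n(d,\epsilon)\le\lceil(7/\epsilon)^{15000\ln(d+2)}\rceil$. Theorem 3 gives $n(d,\epsilon)\ge(8\epsilon)^{-\log_2b}$, where $b$ is the largest odd integer with $Cb^3\le d$.

Definition 2 places no limit on the size of a confusing list. In contrast, VC dimension $j$ is witnessed by $j$ inputs, and Littlestone dimension $j$ by fewer than $2^j$. Unbounded witnesses also occur in multiclass learning [23]. Here they cannot be avoided.

**Theorem 4.** *For all $k,F\ge1$ there is a binary family on a finite input space with $\varepsilon_k=1/2$, such that its restriction to any nonempty set of at most $F$ inputs has $\varepsilon_n\le14/\sqrt n$ for all $n$.*

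The proof is in Appendix E. This family has dimension at least $k$, while all its small restrictions have dimension below $1225$. Suppose a parameter $D$ is such that $D\ge j$ is always witnessed by a restriction to at most $F(j)$ inputs. Theorem 4 shows that $D$ and $d$ cannot each be bounded by a function of the other.

## 4 Application: The Value of Data Augmentation

Zheng et al. view augmentation as changing $G_U$ while preserving $G_Y$. Consider the ideal form of this operation. Before round $t$, each past input $X_s$ is regenerated independently from $P_t(\,\cdot\mid\pi=\pi(X_s))$ and keeps its label. Old objects are thus shown against the current backgrounds.

**Corollary 2.** *With ideal augmentation, every binary family of dimension $d$ can be learned with risk at most $\frac52d(1+\ln n)/n$. On $\mathcal T_b$, risk at most $(1+\ln n)/n$ is attainable with augmentation, whereas the minimax risk without it is at least $\frac18n^{-1/\log_2b}$.*

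To see this, note that $\pi(X_s)$ has law $\mu$, which is also the image of $P_t$. The regenerated inputs are therefore IID from $P_t$ and independent of $X_t$. Now apply (F3), Lemma 1 and Theorem 3.

The augmented learner uses only $t-1$ training examples in round $t$. Its advantage comes entirely from their distribution. Even among learnable problems, matching this advantage with raw samples can require an arbitrarily high power of the sample size.

## 5 Conclusion and Future Work

The ITID assumption supports generalization with an unknown representation exactly when the task dimension is finite. For binary labels, any advantage over chance can be amplified. The worst-case sample complexity is $d^{\Theta(\log(1/\epsilon))}$.

Three questions remain. (1) Our learner is not computationally efficient, and an efficient reduction would be useful. (2) The upper bound uses independence, so it does not cover an adversary who chooses $G_U$ after seeing past samples. (3) The exponent is optimal in the worst case over families of a given dimension. Our hard families are purpose-built, and it is open whether common representation classes show the same slow rates.

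## Appendix

### A Proof of Lemma 1

The columns of a table define a source. One minus the left side in Definition 2 is the smallest risk attainable on the corresponding mixture of sources. A confusing list therefore gives $\varepsilon_k>2/5$.

For the converse, identify a learner with its predicted label distributions on the countable set of histories. Learners then form a compact convex set, and the risk on any source is continuous and affine. If $\varepsilon_k>2/5$, (F1) gives a finite mixture of sources whose Bayes risk exceeds $2/5$.

For each source in this mixture, generate a row by drawing $Z\sim\mu$ and then drawing entry $t$ from $P_t(\,\cdot\mid\pi=Z)$. The law of this row can be approximated in total variation by the uniform law on a finite list of rows from its support. The columns of the resulting table approximate the $P_t$. Repeating tables approximates the mixture weights. Bayes risk is $1$-Lipschitz in the total variation distance between data laws, so a sufficiently fine approximation is confusing.

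By (F3), $\varepsilon_k\le\mathrm{Ldim}(\mathcal H)/k$, which gives the upper bound on $d$. For the lower bound, sample IID uniformly from $v\ge1$ shattered points with a uniformly random labeling. An unseen point causes error $1/2$, so $\varepsilon_k\ge\frac12(1-\frac{k-1}{2v})$. This exceeds $2/5$ for $k=\lceil2v/5\rceil$. ∎

### B Proof of Theorem 1

Let $\mathcal W$ be the given learner, and set

$$
\beta=1-\frac1{q+1}-\gamma,\quad\delta=\frac\gamma5,\quad r=\Big\lfloor\frac{\ln n}{12\ln k}\Big\rfloor,\quad N=k^r,\quad\eta=e^{-2\delta^2r}.
$$

We prove the theorem with error term $(5+\sqrt{\ln K})\eta$. This suffices, because $\delta\le1/5$ gives $\eta\le e^{2/25}n^{-\gamma^2/(150\ln k)}$, and $e^{2/25}(5+\sqrt{\ln K})\le8\sqrt{\ln K}$.

If $2\delta^2r<1$, then $5\eta>1$ and there is nothing to prove. Otherwise,

$$
\delta^{-2}\le2r\le N,\qquad\eta^{-2}\le2^r\le N,\qquad N^{12}\le n.\tag{1}
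$$

Divide the rounds into $N$ consecutive *cells* of length $\lfloor n/N\rfloor\ge N^{11}$, leaving fewer than $N$ rounds at the end. Index the cells by $[k]^r$ in lexicographic order. For a word $w$, let $B_w$ be the set of rounds in cells with prefix $w$.

Fix a source, and let $Q_w$ be the average of $P_t$ over $B_w$. Define the law $Q(a,x)=Q_a(x)/N$ of a pair $(A,X)$, and put $Z=\pi(X)$. By the ITID assumption, under $Q$ the address $A$ is uniform and independent of $Z\sim\mu$.

A *rule* $\rho$ consists of a level $i\in[r]$ and, for each $w\in[k]^i$, a probability distribution $R_w\le N^2Q_w$. Its loss $e_\rho(a,x)$ is defined as follows. Put $v=a_{<i}$ and $j=a_i$. Feed $\mathcal W$ independent inputs from $R_{v1},\dots,R_{v(j-1)}$, labeled by $h$. Then $e_\rho(a,x)$ is the probability that $\mathcal W$ mislabels $x$ in its round $j$.

**Lemma 2.** *For every probability distribution $\nu\le Q/\eta$, some rule satisfies $\mathbb E_\nu e_\rho\le\beta+2\delta$.*

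*Proof.* Let $\nu'=(1-\delta)\nu+\delta Q$. Then $\mathrm{TV}(\nu,\nu')\le\delta$ and

$$
\delta Q\le\nu'\le Q/\eta.\tag{2}
$$

With entropies taken under $\nu'$, the chain rule gives

$$
\begin{aligned}
\sum_{i=1}^r\big(\ln k-H(A_i\mid A_{<i},Z)\big)
&=\mathrm{KL}(\nu'_{A,Z}\,\|\,Q_{A,Z})-\mathrm{KL}(\nu'_Z\,\|\,\mu)\\
&\le\ln(1/\eta)=2\delta^2r .
\end{aligned}
$$

Choose a level $i$ whose term is at most $2\delta^2$. Write $V=A_{<i}$ and $J=A_i$. Pinsker's inequality gives

$$
\mathrm{TV}\big(\nu'_{V,Z,J},\ \nu'_{V,Z}\otimes\mathrm{Unif}[k]\big)\le\delta.\tag{3}
$$

For $x$ with $z=\pi(x)$ and $\mu(z)>0$, define

$$
R_{vj}(x)=\nu'(Z=z\mid V=v)\ \nu'(X=x\mid V=v,J=j,Z=z),
$$

and set $R_{vj}(x)=0$ otherwise. By (2), both conditional probabilities are defined, and each is at most $(\delta\eta)^{-1}$ times its value under $Q$. Under $Q$ their product is $Q_{vj}(x)$. Hence $R_{vj}\le N^2Q_{vj}$ by (1), so these distributions form a rule $\rho$.

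For fixed $v$, the distributions $R_{v1},\dots,R_{vk}$ have the same image under $\pi$. They therefore form a source of length $k$. Under the law $\tilde\nu(v,j,x)=\nu'(V=v)R_{vj}(x)/k$, the guarantee for $\mathcal W$ gives $\mathbb E_{\tilde\nu}e_\rho\le\beta$.

The laws $\nu'_{V,J,X}$ and $\tilde\nu$ arise from the two laws in (3) through the same kernel. Their distance is thus at most $\delta$. Since $e_\rho$ is a $[0,1]$-valued function of $(V,J,X)$, we get $\mathbb E_\nu e_\rho\le\beta+2\delta$. ∎

**Step 1: a mixture of rules that works on most examples.** The functions $f:[k]^r\times\mathcal X\to[0,1/\eta]$ with $\mathbb E_Qf=1$ form a compact convex set. Each map $f\mapsto\mathbb E_Q[fe_\rho]$ is continuous and affine. By Lemma 2 and (F1), some finite mixture of rules has an average loss $\bar e$ with $\mathbb E_\nu\bar e\le\beta+3\delta$ for all $\nu\le Q/\eta$. It follows that

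$$
Q(\bar e>\beta+3\delta)<\eta,\tag{4}
$$

since otherwise $Q$ conditioned on this event would be such a $\nu$.

**Step 2: a committee.** A *committee* has $r$ members. Each member has a level $i$ and one labeled example for each word in $[k]^i$. In cell $a$, the member feeds $\mathcal W$ the examples of the words $(a_{<i},1),\dots,(a_{<i},a_i-1)$, followed by the current input.

The *score* of a label is the average probability that the members assign to it. At most $q$ labels have score above $1/(q+1)$. The committee predicts uniformly among these, or predicts a fixed label if there are none.

Draw the members independently. For each, draw a rule from the mixture, and then draw its examples independently from the $R_w$, labeled by $h$. At a fixed $(a,x)$, the members' error probabilities are IID in $[0,1]$ with mean $\bar e(a,x)$.

Suppose this mean is at most $\beta+3\delta$. By Hoeffding's inequality, except with probability $e^{-2\delta^2r}=\eta$, the score of $h(x)$ is at least $1-\beta-4\delta>1/(q+1)$. With (4), the expected error of this random committee under $Q$ is at most

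$$
1-1/q+2\eta.\tag{5}
$$

**Step 3: taking the examples from the data.** An *expert* is a committee in which each example for a word $w$ has the form $(X_t,y)$, where $t\in B_w$ and $y\in\mathcal Y$ are fixed in advance. An expert can run online, because in cell $a$ it consults only earlier cells. It predicts a fixed label on the leftover rounds.

We couple the random committee with the data. It needs at most $rN\le N^2$ examples. For an example with law $R_w$, run $N^3$ trials. Each trial does the following:

1. It picks $t\in B_w$ uniformly.
2. It takes $x=X_t$ if no earlier trial, for any example, picked $t$. Otherwise it draws a fresh $x\sim P_t$.
3. It accepts $x$ with probability $R_w(x)/(N^2Q_w(x))$.

Keep the first accepted input. If none is accepted, draw a fresh input from $R_w$.

Given the rules, the trial inputs are independent with laws $Q_w$. So the committee has exactly the law in Step 2. It is an expert whenever every example has an accepted trial and no round is picked twice. Each trial accepts with probability $N^{-2}$, and there are at most $N^5$ trials. Thus the committee fails to be an expert with probability at most

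$$
N^2e^{-N}+\frac{N^{10}}{2N^{11}}\le\frac5{2N}.
$$

The event that round $t$ is never picked is independent of the data, and on it the committee does not use $X_t$. The committee's expected error on $X_t$ is therefore at most its expected error on an independent copy of $X_t$, plus the probability that $t$ is picked. These probabilities sum to at most $N^5$.

By (5) and (1), the expected average error of the best expert in hindsight is at most

$$
1-\frac1q+2\eta+\frac5{2N}+\frac{N^5+N}{n}\le1-\frac1q+5\eta .
$$

**Step 4: aggregation.** The set of experts does not depend on the source. Its size is at most $(r(nK)^N)^r\le(nK)^{N^2}$. Run exponential weights on it. By (F2), the additional risk is at most

$$
\sqrt{\frac{N^2\ln(nK)}{2n}}\le\frac{\sqrt{\ln K}}N\le\eta\sqrt{\ln K}.
$$

Here we used $N^4\le n^{1/3}$ and $\ln(nK)\le2n^{2/3}\ln K$.

The experts never read the observed labels, and (F2) holds on every sequence. Changing one label changes each expert's total loss by at most $1$. This proves the statement for arbitrary labels as well. ∎

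### C Proof of Theorem 2

Let $q\ge1$ be the least integer such that $\varepsilon_k<1-\frac1{q+1}$ for some $k$. Uniform guessing shows that $q\le K$. We may take $k\ge2$, since running a one-round learner twice gives $\varepsilon_2\le\varepsilon_1$.

Minimality of $q$ gives the lower bound for every $n$. Theorem 1 gives the upper bound.

If $q=1$, then $\varepsilon_n\to0$, so $d$ is finite by Lemma 1. If $d$ is finite, then $\varepsilon_{d+2}\le2/5$, so $q=1$. The infimum defining $\varepsilon_{d+2}$ is attained, by the compactness noted in Appendix A. Theorem 1 with $k=d+2$ and $\gamma=1/10$ then gives the stated $c$, also for arbitrary labels. ∎

### D Proof of Theorem 3

#### D.1 The family

For each depth $r\ge1$, consider the tree of words over $[b]$ of length at most $r$. Order its leaves lexicographically.

A *profile* of depth $r$ is a tuple $z=(y,S_1,\dots,S_r)$ with sign $y\in\{\pm1\}$ and sets $S_i\subset[b]$ of size $(b+1)/2$. It *covers* a node $v$ if $v_i\in S_i$ for all $i\le|v|$.

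If $z$ covers a leaf $u$, its *partner* $z^u$ has sign $-y$ and sets $([b]\setminus S_i)\cup\{u_i\}$. Then $(z^u)^u=z$, and

$$
z\text{ and }z^u\text{ both cover }v\iff v\text{ is a prefix of }u.\tag{6}
$$

A parameter $\theta$ of depth $r$ assigns a sign $\theta_u$ to each leaf $u$. Order all parameters first by depth and then lexicographically, with $-1<+1$.

There are two kinds of input at each depth.

- A *plain* input is a profile. Its position is $-\infty$ if its sign is $+1$, and $+\infty$ otherwise.
- A *masked* input is a triple $(u,p,\{z,z^u\})$. Here $z$ covers the leaf $u$, the pair is unordered, and $p$ assigns signs to the leaves before $u$. Its position is the parameter $(p,+1,-1,\dots,-1)$ of the same depth.

Let $h_\theta(x)=+1$ exactly when $\mathrm{pos}(x)\le\theta$.

A masked input is *genuine* for $\theta$ if it has the depth of $\theta$ and $p=\theta_{<u}$. Its label is then $\theta_u$. For a genuine input $x$, let $\pi_\theta(x)$ be the member of its pair with sign $\theta_u$. For every other input, let $\pi_\theta(x)=x$.

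Then $h_\theta$ is constant on the fibers of $\pi_\theta$. The family $\mathcal T_b$ consists of all the tasks $(\pi_\theta,h_\theta)$.

#### D.2 The lower bound on the risk

Let $r=\max(1,\lceil\log_bn\rceil)$. Draw $\theta$ uniformly among parameters of depth $r$.

In round $t$, let $u$ be the $t$-th leaf, and draw an independent uniform profile $Z_t$ of depth $r$. If $Z_t$ covers $u$ and has sign $\theta_u$, show $X_t=(u,\theta_{<u},\{Z_t,Z_t^u\})$. Otherwise show $X_t=Z_t$. In both cases $\pi_\theta(X_t)=Z_t$, so this is a source for each $\theta$.

The input is masked with probability $\frac12(\frac{b+1}{2b})^r\ge2^{-r-1}$. The past depends only on $Z_{<t}$ and $\theta_{<u}$. Condition on these.

On the event that $X_t$ is masked, consider the involution $(Z_t,\theta_u)\mapsto(Z_t^u,-\theta_u)$. It preserves probability, fixes $X_t$ and reverses $Y_t$. Every learner thus errs with probability $1/2$ on this event. Since $r\le\log_bn+1$,

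$$
\varepsilon_n(\mathcal T_b)\ge2^{-r-2}\ge\tfrac18\,n^{-1/\log_2b}.
$$

#### D.3 The upper bound on the dimension

Fix any source, with parameter $\theta$ of depth $r$. Write $u_t$ for the leaf of $X_t$ when $X_t$ is masked.

**Step 1: reduction to increasing leaves.** Call a masked input a *decoy* if it is not genuine. A decoy with label $+1$ is a *record* if its position is strictly above those of all earlier decoys with label $+1$. Define records with label $-1$ in the same way, with the order reversed.

Each decoy is a fiber by itself. So the sequence that keeps the decoys and replaces all other inputs by a blank is IID. By exchangeability, the expected number of records is at most $2(1+\ln n)$. Assume for now that the learner is told which rounds are records. Step 5 removes this advice.

Call a round *settled* if any of the following holds:

- Its input is plain.
- Its position is at most that of an earlier $+1$ record.
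- Its position is at least that of an earlier $-1$ record.

The label of a settled round is known. Every decoy that is not a record is settled. Hence the rounds that are neither settled nor records are genuine, and the learner recognizes them.

Call such a round *new* if its leaf is later than the leaves of all earlier such rounds. If it is not new, then $\theta_{u_t}$ has already been revealed by a prefix $p$ or by a label. So errors need occur only on records and new rounds. The leaves of new rounds strictly increase, and each new round reveals $r$.

**Step 2: popular nodes.** Let $\zeta_t=X_t$ if $X_t$ is plain. Otherwise let $\zeta_t$ be the member of its pair with sign $Y_t$. The learner knows $\zeta_t$ after round $t$. It is a function of $\pi_\theta(X_t)$, so the $\zeta_t$ are IID.

We work in the tree of depth $r$. By convention, profiles of other depths cover only its root. Let $m=\lceil n/100\rceil$, and let $\hat\alpha(v)$ be the fraction of $\zeta_1,\dots,\zeta_m$ that cover $v$. Call $v$ *popular* if $\hat\alpha(v)\ge2/3$. The root is popular, and so is every prefix of a popular node. In a new round $t>m$, let $v_t$ be the longest popular prefix of $u_t$.

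For $t\le n$ and $l\le m$, take the longest prefix of $u_t$ covered by $\zeta_l$, together with its $b$ children. Use the root for any of these nodes that is undefined. Let $\mathcal N$ be the resulting list of at most $(b+1)n^2$ random nodes.

The list contains every $v_t$ and its children. Indeed, some $\zeta_l$ with $l\le m$ covers $v_t$ but not the next prefix of $u_t$, if there is one.

Each listed node $w$ is a function of two inputs $X_t,X_l$. Given these, the other $\zeta_j$ cover $w$ independently with a common probability $\alpha(w)$. Put

$$
\Delta=2+\sqrt{\tfrac n2\ln\big(200(b+1)n^4\big)} .
$$

Apply Hoeffding's inequality with a union bound over $w\in\mathcal N$ and intervals $I\subset[n]$. With probability at least $0.99$, the number of $j\in I$ for which $\zeta_j$ covers $w$ is always within $\Delta$ of $\alpha(w)|I|$. Taking $I=[m]$ gives $|\hat\alpha(w)-\alpha(w)|\le\Delta/m$. On this event, therefore,

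$$
\Big|\#\{j\in I:\zeta_j\text{ covers }w\}-\hat\alpha(w)|I|\Big|\le101\Delta\quad\text{for all }w\in\mathcal N\text{ and all }I.\tag{7}
$$

**Step 3: the learner.** In a new round, to *use* a node $w$ means to predict the sign of the unique member of the displayed pair that covers $w$. If there is no unique such member, the learner flips a coin. By (6), using $w$ is correct whenever $\zeta_t$ covers $w$ and $w$ is not a prefix of $u_t$.

The learner flips coins on records and in the first $m$ rounds. It keeps a set $\mathcal P$, initially empty. In each new round $t>m$ it first adds $v_t$ and all popular children of $v_t$ to $\mathcal P$. It then predicts as follows.

- While $\mathcal P$ is a chain in the prefix order, $v_t$ has at most one popular child. The learner uses that child if it exists, and flips a coin otherwise.
- When $\mathcal P$ first ceases to be a chain, the learner fixes incomparable nodes $w,w'\in\mathcal P$ with $w$ to the left of $w'$. From then on it uses $w'$ if $u_t$ precedes all leaves under $w'$, and uses $w$ otherwise.

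**Step 4: counting errors.** Assume (7). In the second phase, the node used is never a prefix of $u_t$. Since the leaves increase, this phase consists of at most two consecutive groups of new rounds. In each group, an error requires $\zeta_t$ to miss one fixed popular node.

If the first phase is nonempty, let $v^*$ be the deepest node of the chain at its end. Every $v_t$ in this phase is a prefix of $v^*$. There are two cases.

*Case 1: $u_t$ is not under $v^*$.* Then $v_t$ is a proper prefix of $v^*$. The child of $v_t$ toward $v^*$ is popular, so it is the node used. It is not a prefix of $u_t$, by maximality of $v_t$. The prediction is therefore correct whenever $\zeta_t$ covers $v^*$. These rounds form at most two consecutive groups, one on each side of $v^*$.

*Case 2: $u_t$ is under $v^*$.* Then $v_t=v^*$. This node has no popular child, so the learner flips a coin. If $v^*$ is a leaf, there is at most one such round. Otherwise these rounds form at most $b$ consecutive groups, one for each child of $v^*$. In each group, $\zeta_t$ covers that unpopular child, because it covers $u_t$.

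Now cut $\{m+1,\dots,n\}$ into at most $b+4$ intervals, each containing the new rounds of at most one group. All the nodes named above lie in $\mathcal N$. For each interval $I$, (7) gives one of two bounds:

- At most $|I|/3+101\Delta$ rounds miss the relevant popular node.
- At most $2|I|/3+101\Delta$ rounds cover the relevant unpopular child. Only these can be coin flips in new rounds, and each costs $1/2$.

The single round at a leaf $v^*$ costs less than $101\Delta$. The new rounds after $m$ therefore cost at most $n/3+101(b+4)\Delta$ in total.

Add the first $m$ rounds, the records, and the probability that (7) fails. The advised learner has risk at most

$$
\frac13+\frac2{100}+O\Big(b\sqrt{\frac{\ln(bn)}n}\Big).
$$

**Step 5: removing the advice.** By Markov's inequality, with probability at least $0.99$ there are at most $200(1+\ln n)$ records. Create one expert for each subset of $[n]$ of at most this size. The expert treats its subset as the set of records, and flips a coin whenever an instruction is undefined.

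The logarithm of the number of experts is $O(\ln^2(2n))$. By (F2),

$$
\varepsilon_n(\mathcal T_b)\le\frac13+\frac3{100}+O\Big(b\sqrt{\frac{\ln(bn)}n}+\frac{\ln(2n)}{\sqrt n}\Big),
$$

with an absolute implied constant. For a sufficiently large absolute $C$, this is at most $2/5$ for all $n\ge Cb^3$. Lemma 1 gives $d(\mathcal T_b)\le Cb^3$. ∎

### E Proof of Theorem 4

**Construction.** Let $\theta$ range over $\{\pm1\}^k$, ordered lexicographically. A *base input* is a pair $x=(p,s)$, where $p$ is a sign word of length less than $k$ and $s\in\{\pm1\}$. Its position is $(p,+1,-1,\dots,-1)\in\{\pm1\}^k$. Let $g_\theta(x)=+1$ if this position is at most $\theta$, and $g_\theta(x)=-1$ otherwise. Put $h_\theta(x)=s\,g_\theta(x)$.

Form a bipartite graph by joining each base input $x$ to the vertex $(\theta,h_\theta(x))$, for every $\theta$. Free groups are residually finite [24]. Hence there are a finite group $\Gamma$ and elements $a_e\in\Gamma$, one for each edge $e$, such that no nonempty reduced word of length at most $2F$ in them equals the identity.

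The inputs of our family are the pairs $(x,a)$ with $a\in\Gamma$. They inherit their positions and labels from $x$. With $e$ the edge from $x$ to $(\theta,h_\theta(x))$, define

$$
\pi_\theta(x,a)=(\theta,\ h_\theta(x),\ aa_e).
$$

Consider the incidence graph between inputs and the fibers of all the tasks. A cycle in it projects to a closed non-backtracking walk in the base graph. This gives a reduced word of the same length that equals the identity. So every cycle is longer than $2F$.

**The whole family is hard.** Draw $\theta$ uniformly. Let $P_t$ be uniform on the inputs $((\theta_{<t},s),a)$ with $s\in\{\pm1\}$ and $a\in\Gamma$. The map $\pi_\theta$ sends these inputs bijectively onto $\{\theta\}\times\{\pm1\}\times\Gamma$, so this is a source. The label is $s\theta_t$, and $\theta_t$ is independent of the past and of $X_t$. Hence $\varepsilon_k=1/2$.

**Small restrictions are easy.** Restrict to at most $F$ inputs. The incidence graph becomes a forest. Root each component at a fiber, and let $f(x)$ be the label of the parent fiber of input $x$. Let $\xi(z)$ be the parent input of fiber $z$, chosen arbitrarily when $z$ is a root. If $f(x)\ne h_\theta(x)$, then the fiber $\pi_\theta(x)$ is a child of $x$. In that case $x=\xi(\pi_\theta(x))$.

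Each observed label reveals a value of the threshold $g_\theta$. The learner predicts the implied label whenever earlier values determine $g_\theta(X_t)$ by monotonicity. Otherwise it predicts $f(X_t)$.

Its mistakes with $g_\theta=+1$ have strictly increasing positions. Those with $g_\theta=-1$ have strictly decreasing positions. Both are subsequences of the IID sequence $\mathrm{pos}(\xi(\pi_\theta(X_t)))$.

An IID sequence of length $n$ has a strictly increasing subsequence of length $j$ with probability at most $\binom nj/j!\le(e^2n/j^2)^j$. Take $j=\lceil2e\sqrt n\rceil$. The expected maximum length is then at most $j-1+n4^{-j}\le7\sqrt n$. The same holds for decreasing subsequences. The expected number of mistakes is therefore at most $14\sqrt n$. ∎
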